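# A Short Proof of the Discrete Approximation Theorem in Moment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Hong's theorem that, for the first-derivative roughness penalty and a fixed smoothing parameter, the optimal step densities in a penalized moment problem on $[0,1]$ converge uniformly to the optimal density as the uniform mesh is refined. The proof consists of adding two first-order conditions. In the same setting, these conditions also bound the error by an explicit multiple of the mesh width.

## 1. Introduction

Finitely many moments do not usually determine a density, and a roughness penalty is a natural way to choose one (cf. Good and Gaskins (1971) for such penalties in density estimation). Hong (1992) studied the smoothest density on $[0,1]$ with given moments $c_1,\dots,c_n$. To compute it, Hong (1994) moved the moment constraints into the objective and discretized the resulting problem. The main result of that paper, Theorem 2.1, concerns the first-derivative penalty with a fixed smoothing parameter. It states that the discrete minimizers converge uniformly to the continuous one.

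Hong's proof, which follows Scott et al. (1980), works with the values of the objectives. Two lemmas construct approximating families and establish limits for these values, the first by using continuity of the derivative of the minimizer. A separate claim of uniform convexity then turns convergence of values into convergence of functions. We know of no other published proof. The textbook alternative (cf. Braides (2002)) also compares values, and then needs a convergent subsequence, weak lower semicontinuity and uniqueness to identify the limit.

In this paper we use each minimizer as a test function in the other problem. If $f$ and $g$ minimize the same quadratic form $B$ on a convex set, then

$$B(f,f)\le B(f,g)\qquad\text{and}\qquad B(g,g)\le B(f,g),$$

and addition gives $B(f-g,f-g)\le0$. We observe that both inequalities hold up to $o(1)$ when $f$ is the continuous minimizer and $g$ is the broken line through the discrete one. The reason is that every discrete roughness term in the argument is *exactly* equal to its continuous counterpart. Thus no limit of difference quotients has to be taken, and we need neither compactness nor any smoothness of $f$ beyond $f'\in L_2$.

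## 2. Discrete approximation

Fix real numbers $c_1,\dots,c_n$ and $\alpha>0$. Integrals are over $[0,1]$ unless indicated. Let $W_1^2$ be the space of absolutely continuous functions on $[0,1]$ with square integrable derivative, and put

$$L_if=\int t^if(t)\,dt,\qquad J(f)=\int (f')^2 .$$

The continuous problem is the following.

Problem $(P_\alpha)$:

$$\begin{aligned}&\text{Minimize}\quad J_\alpha(f)=\sum_{i=1}^n(c_i-L_if)^2+\alpha J(f)\quad\text{on}\quad W_1^2\\ &\text{subject to:}\quad L_0f=1\ \text{ and }\ f\ge0 .\end{aligned}$$

### 2.1 The approximation theorem

For a positive integer $k$, let $h=1/k$, $t_j=jh$ and $\Delta_ju=u(t_j)-u(t_{j-1})$. Let $S_0$ be the space of functions that are constant on each of the cells $[t_0,t_1),\dots,[t_{k-2},t_{k-1}),[t_{k-1},t_k]$.

Problem $(FP_\alpha)$:

$$\begin{aligned}&\text{Minimize}\quad G_{\alpha,h}(s)=\sum_{i=1}^n(c_i-L_is)^2+\frac{\alpha}{h}\sum_{j=1}^k(\Delta_js)^2\quad\text{on}\quad S_0\\ &\text{subject to:}\quad L_0s=1\ \text{ and }\ s\ge0 .\end{aligned}$$

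These are the problems of Hong (1994) with two misprints corrected. There $J$ is introduced without the square that its discretization and the proofs use, and the constraint $s\ge0$ is printed as $s\le0$. Leaving $s(1)$ free would give the same discrete minimizer, since that value enters only $\Delta_ks$.

Both objectives can be written as quadratic forms. Let $\ell_iu=\int(t^i-c_i)u(t)\,dt$, which equals $L_iu-c_i$ when $u$ is a density. On the feasible sets we then have $J_\alpha(u)=B(u,u)$ and $G_{\alpha,h}(u)=B_h(u,u)$, where

$$B(u,v)=\sum_{i=1}^n\ell_iu\,\ell_iv+\alpha\int u'v',\qquad B_h(u,v)=\sum_{i=1}^n\ell_iu\,\ell_iv+\frac\alpha h\sum_{j=1}^k\Delta_ju\,\Delta_jv .$$

Adding $(L_0u)^2$, which is $1$ on the feasible sets, makes either quadratic form the square of a Hilbert space norm. Each problem therefore asks for the point of least norm in a nonempty closed convex set, and has exactly one solution. We denote the solutions by $f_\alpha^*$ and $s_{\alpha,h}^*$.

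**Theorem 2.1** (Hong (1994)) For each fixed $\alpha>0$,

$$\|s_{\alpha,h}^*-f_\alpha^*\|_{sup}\to0\qquad\text{as}\qquad h\to0 .$$

Adding two variational inequalities is the classical uniqueness argument of Lions and Stampacchia (1967). Falk (1974) used it to estimate discretization errors, and Banz et al. (2024) treat variational inequalities perturbed by quadrature. Identity (2.1) below is the familiar orthogonality property of linear interpolation (cf. Strang and Fix (1973)). A broken line, drawn through the cell midpoints, also appears in Hong's proof. Our contribution is to combine these devices for the present problem.

For $v\in W_1^2$, let $\bar v\in S_0$ be the step function that agrees with $v$ at the left endpoint of each cell.

**Lemma 2.1** Let $s\in S_0$, and let $g$ be the broken line through the points $(t_j,s(t_j))$, $j=0,\dots,k$, so that $\bar g=s$. For every $v\in W_1^2$,

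$$\frac1h\sum_{j=1}^k\Delta_js\,\Delta_j\bar v=\int g'v' \tag{2.1}$$

and

$$|v(y)-v(x)|^2\le|y-x|\,J(v)\qquad\forall x,y\in[0,1]. \tag{2.2}$$

**Proof** On the $j$-th cell, $g'$ is the constant $\Delta_js/h$ and $v'$ has integral $\Delta_jv$. Since $\Delta_jv=\Delta_j\bar v$ for $j<k$ and $\Delta_ks=0$, this gives (2.1). Inequality (2.2) is the Cauchy–Schwarz inequality for $\int_x^yv'$. ∎

**Proof of Theorem 2.1** Write $f=f_\alpha^*$ and $s=s_{\alpha,h}^*$, and let $g$ be the broken line of Lemma 2.1. Comparison with the constant density $1$ gives

$$B(f,f)\le K,\qquad B_h(s,s)\le K,\qquad\text{where }K=\sum_{i=1}^n(1+|c_i|)^2. \tag{2.3}$$

By (2.1) with $v=g$, the roughness term of $B_h(s,s)$ is $\alpha J(g)$. Hence $J(f)$ and $J(g)$ are at most $K/\alpha$, and (2.2) yields

$$\|\bar f-f\|_{sup}\to0,\qquad\|g-s\|_{sup}\to0. \tag{2.4}$$

For feasible $v$, the derivative of the objective at $f$ in the direction $v-f$ is nonnegative, that is, $B(f,f)\le B(f,v)$. Rescaling $v$, and arguing in the same way for $s$, we get

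$$B(f,f)\,L_0v\le B(f,v),\qquad B_h(s,s)\,L_0r\le B_h(s,r) \tag{2.5}$$

for all nonnegative $v\in W_1^2$ and $r\in S_0$.

Take $v=g$ and $r=\bar f$. Both are nonnegative, and both have integral $1+o(1)$ by (2.4). Moreover,

$$B_h(s,s)=B(g,g)+o(1),\qquad B_h(s,\bar f)=B(g,f)+o(1).$$

Indeed, the roughness terms agree by (2.1), while by (2.4) the numbers $\ell_ig$ and $\ell_i\bar f$ differ by $o(1)$ from $\ell_is$ and $\ell_if$, which have modulus at most $1+|c_i|$. In view of (2.3), the inequalities (2.5) become

$$B(f,f)\le B(f,g)+o(1),\qquad B(g,g)\le B(f,g)+o(1).$$

Adding them gives $B(f-g,f-g)\to0$, and hence $J(f-g)\to0$.

Finally, $f-s$ has integral zero, so its sup-norm is at most its oscillation. Writing $f-s=(f-g)+(g-s)$ and using (2.2), we obtain

$$\|f-s\|_{sup}\le J(f-g)^{1/2}+2\|g-s\|_{sup}. \tag{2.6}$$

Both terms on the right tend to zero. ∎

### 2.2 Numerical accuracy

The proof of Theorem 2.1 is complete. For choosing a mesh one also wants a rate, which Hong (1994) does not give. We obtain one by keeping the terms written as $o(1)$ above.

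**Theorem 2.2** With $K$ as in (2.3), for every $\alpha>0$ and every $h=1/k$,

$$\frac h2\,(\max f_\alpha^*-\min f_\alpha^*)\ \le\ \|s_{\alpha,h}^*-f_\alpha^*\|_{sup}\ \le\ \frac{9Kh}{\alpha}.$$

In particular, for fixed $\alpha$ the error has exact order $h$ unless $f_\alpha^*$ is constant.

**Proof** Keep the notation $f,s,g$. On some cell the continuous function $f$ has oscillation at least $h(\max f-\min f)$. Since $s$ is constant there, the lower bound follows.

For the upper bound, let $e=f-g$ and

$$E^2=\sum_{i=1}^n(\ell_if-\ell_is)^2+\alpha J(e),\qquad E\ge 0.$$

Thus $E$ is the distance in $R^n\times L_2$ between $(\ell_1f,\dots,\ell_nf,\sqrt\alpha f')$ and $(\ell_1s,\dots,\ell_ns,\sqrt\alpha g')$. These vectors have squared lengths $a=B(f,f)$ and $b=B_h(s,s)$, so $|a-b|\le2\sqrt K\,E$ by (2.3). Define

$$p(t)=\sum_{i=1}^n(t^i-c_i)\,\ell_if-a,\qquad q(t)=\sum_{i=1}^n(t^i-c_i)\,\ell_is-b .$$

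Since $\sum_i(t^i-c_i)^2\le K$ on $[0,1]$, the Cauchy–Schwarz inequality gives

$$|p|\le2K,\qquad|q|\le2K,\qquad|p-q|\le3\sqrt K\,E. \tag{2.7}$$

By (2.1), the inequalities (2.5) with $v=g$ and $r=\bar f$ read

$$-\alpha\int f'g'\le\int pg,\qquad-\alpha\int f'g'\le\int q\bar f .$$

Add them and subtract the identity $2\sum_i\ell_if\,\ell_is-a-b=\int ps+\int qf$. The result is

$$E^2\le\int p\,(g-s)+\int q\,(\bar f-f)=\int p\,(\bar e-e)+\int(q-p)(\bar f-f).$$

For $v\in W_1^2$, on each cell $|\bar v-v|$ is at most the integral of $|v'|$ over that cell. Hence $\int|\bar v-v|\le hJ(v)^{1/2}$. Using this with (2.7), $J(e)\le E^2/\alpha$ and $J(f)\le K/\alpha$, we get $E^2\le5KhE/\sqrt\alpha$. Therefore

$$J(f-g)^{1/2}\le 5Kh/\alpha. \tag{2.8}$$

The second inequality in (2.5) says that $\int qr+\frac\alpha h\sum_j\Delta_js\,\Delta_jr\ge0$ for all nonnegative $r\in S_0$. For $1\le j<k$, taking $r$ to be the indicator of $[0,t_j)$ and then of $[t_j,1]$ gives $\alpha|\Delta_js|/h\le2K$. Since $\Delta_ks=0$, it follows that

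$$\|g-s\|_{sup}\le\max_j|\Delta_js|\le2Kh/\alpha. \tag{2.9}$$

Substituting (2.8) and (2.9) into (2.6) gives the upper bound. ∎
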